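# Shifted variable metric methods on convex functions: nonconvergence and sharp worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shifted Broyden family of Vlček and Lukšan with constant parameters $\mu\in(0,1)$, $\eta\ge0$, the standard initial matrix and Wolfe stepsizes. The shifted DFP method ($\eta=0$) satisfies the complexity bounds of gradient descent on convex functions with Lipschitz gradient, independently of the dimension. Every other member, including the shifted BFGS method, can converge to a nonstationary point of a strictly convex $C^2$ function of four variables with bounded Hessian and bounded level sets, even with exact line searches. If $0<\eta\mu^2/(1-\mu)^2<1$, the worst-case R-linear factor over all dimensions is $1-\Theta(\kappa^{-2})$ on strongly convex functions with condition number $\kappa$. In the same parameter range, a square-root safeguard on the shift restores convergence on convex functions.

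**Keywords.** Unconstrained minimization, shifted variable metric methods, convex functions, global convergence, worst-case complexity

## 1 Introduction

A variable metric (VM) method minimizes $f:\mathcal R^N\to\mathcal R$ by the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=t_kd_k,\qquad d_k=-H_kg_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)\neq0$ and $H_k$ is symmetric positive definite. With $f_k=f(x_k)$, the stepsize $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.2}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$ are fixed. We often drop the index $k$ and write $+$ for $k+1$.

Vlček and Lukšan [10] introduced shifted VM methods, in which $H=\zeta I+A$ with $\zeta>0$ and $A\succeq0$. The standard start is $\zeta_1=1$, $A_1=0$. For a relative shift $\mu\in(0,1)$, put

$$y=g_+-g,\quad b=s^Ty,\quad \hat a=y^Ty,\quad\bar a=y^TAy,\quad a=y^THy,\quad\tau=b/\hat a,$$

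$$\tilde s=s-\mu\tau y,\qquad\tilde b=(1-\mu)b,\qquad\nu=\mu/(1-\mu).$$

With unit scaling and correction parameters, their shifted Broyden update is

$$\zeta_+=\mu\tau,\qquad A_+=A+\frac{\tilde s\tilde s^T}{\tilde b}-\frac{Ayy^TA}{\bar a}+\frac\eta{\bar a}\Big(\frac{\bar a}{\tilde b}\tilde s-Ay\Big)\Big(\frac{\bar a}{\tilde b}\tilde s-Ay\Big)^T,\tag{1.3}$$

where $\eta\ge0$ and the last two terms are absent if $\bar a=0$. It satisfies $A_+y=\tilde s$ and $H_+y=s$. The values $\eta=0$ and $\eta=1$ give the shifted DFP and BFGS methods.

Global convergence of the shifted DFP method and of a hybrid method is proved in [10] for uniformly convex functions. The later papers [11], [12] develop the theory further. To our knowledge they retain uniform convexity, treat $\eta\in[0,1]$ under additional restrictions on $\mu$, and give no complexity bounds.

More is known for the unshifted methods. Powell [9] proved convergence of the BFGS method on convex functions, and Byrd, Nocedal and Yuan [2] extended his analysis to the restricted Broyden class without DFP. The BFGS method has the rate $O(1/k)$ on convex functions with Lipschitz gradient and bounded level sets [4]. It has the linear factor $1-c/\kappa$ on the class $\mathcal F_\kappa$ of functions that, for some $L$, have an $L$-Lipschitz gradient and are $(L/\kappa)$-strongly convex [5]. The DFP method can fail under (1.2) even on uniformly convex functions [6].

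A convex function with $L$-Lipschitz gradient has $\tau\ge1/L$, see [8, Theorem 2.1.5]. The shift therefore guarantees $H_+\succeq(\mu/L)I$, which suggests that it can only improve global behaviour. We ask what it actually does as $\kappa\to\infty$ and for merely convex functions. For constant $\mu,\eta$ and the standard start, it reverses the roles of DFP and BFGS.

- For $\eta=0$, the rate $O(1/k)$ and the factor $1-c/\kappa$ hold on the respective classes above, with constants independent of $N$.
- For every $\eta>0$ and every $\mu\in(0,1)$, the method can fail on a convex $C^2$ function when $N\ge4$.
- For $0<\eta\nu^2<1$, the worst-case R-linear factor on $\mathcal F_\kappa$, over all dimensions, is $1-\Theta(\kappa^{-2})$. This includes the shifted BFGS method with $\mu<1/2$, and hence the constant shifts recommended in [10].

Section 2 proves the upper bounds, which also cover three limited-memory methods of [10] and a safeguarded shift. Section 3 constructs a cycle of nine iterations that makes little progress and can be repeated. Section 4 derives both lower bounds from it.

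Determinants are a classical tool for VM methods [1], [9]. To our knowledge, their use for $\zeta I+A$ originates in [11], [12]. The role of a dominant direction of $A$ was observed in [10, Section 3.2]. Prescribing the iterates first and interpolating afterwards follows [3], [7], and corrections with disjoint supports are used in [6].

## 2 Global convergence with explicit rates

In this section $\mu$ and $\eta$ may depend on $k$.

**Assumption 2.1.** *The function $f$ is convex, has an $L$-Lipschitz gradient, and $f^\star=\inf f>-\infty$.*

**Assumption 2.2.** *There are constants $\underline\mu,\overline\mu,\theta\in(0,1)$, $\overline\eta\ge0$ and $\Gamma\ge1$ such that, for $k\ge1$,*

$$\mu_k\le\overline\mu,\qquad\mu_k\tau_k\ge\underline\mu/L,\qquad0\le\eta_k\le\overline\eta,\qquad\eta_k\nu_k^2(1+L\tau_k/\Gamma)\le\theta.$$

### 2.1 A determinant estimate

**Lemma 2.1.** *Let $M>0$, $W=MI+A$ and $h=\tilde s^TW^{-1}\tilde s/\tilde b$. Then update (1.3) satisfies*

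$$\frac{\det(MI+A_+)}{\det W}\le\frac{2b+(1+h)(2M+\zeta)\hat a}{a}+\eta h\Big(1+\frac{M\hat a}{\tilde b}\Big).\tag{2.1}$$

**Proof.** Denote the left side by $D(\eta)$. If $\bar a=0$, then $D(\eta)=1+h$ and $a=\zeta\hat a$, so (2.1) holds. Let $\bar a>0$. Since $D$ is affine and $D(0)>0$, we have $D(\eta)\le D(0)+\eta D(1)$.

Put $\alpha=M\tilde s^TW^{-1}y$ and $\beta=M^2y^TW^{-1}y$. Then $\alpha^2\le h\tilde b\beta$, $\beta\le M\hat a$ and

$$\tilde s^TW^{-1}Ay=\tilde b-\alpha,\qquad y^TAW^{-1}Ay=\bar a-M\hat a+\beta.$$

The determinant formula for rank-two modifications gives

$$D(1)=\alpha^2/\tilde b^2+h(\tilde b+M\hat a-\beta)/\tilde b\le h(1+M\hat a/\tilde b),$$

$$\bar aD(0)=(1+h)(M\hat a-\beta)+(\tilde b-\alpha)^2/\tilde b\le2b+2(1+h)M\hat a.$$

Dropping the negative term in (1.3) also gives $D(0)\le1+h$. Since $a=\bar a+\zeta\hat a$, the two bounds on $D(0)$ yield the first term of (2.1). □

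### 2.2 Rates of convergence

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. Consider method (1.1)–(1.3), where $A_{k+1}$ may be any matrix with $0\preceq A_{k+1}\preceq A_+$. Suppose that $A_1=0$ or $\zeta_1\ge\underline\mu/L$, and put $\Psi=\ln\det(I+LA_1)$. There are $c,C>0$, depending only on $\varepsilon_1,\varepsilon_2,\underline\mu,\overline\mu,\overline\eta,\theta$, such that for $k\ge\max(1,C\Psi)$:*

*(a) $\min_{j\le k}|g_j|^2\le C\Gamma L(f_1-f^\star)/k$;*

*(b) $f_{k+1}-f^\star\le C\Gamma LR^2/k$ if the set $\{f\le f_1\}$ has diameter $R<\infty$;*

*(c) $f_{k+1}-f^\star\le(f_1-f^\star)\exp(-ck/(\Gamma\kappa))$ if $f$ is $(L/\kappa)$-strongly convex.*

**Proof.** By scaling, take $L=1$. If $A_1=0$, a change of $\zeta_1$ only rescales $t_1$. Thus we may assume $\tau\ge1$ and $\zeta\ge\underline\mu$ in all iterations. Put $\pi=t\zeta$. By (1.2),

$$f-f_+\ge\varepsilon_1\pi|g|^2,\qquad s^TH^{-1}s=-tg^Ts\le tb/(1-\varepsilon_2).\tag{2.2}$$

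The inequality $b^2\le a\,s^TH^{-1}s$ then gives $1/a\le Ct/b$.

Apply Lemma 2.1 with $M=\Gamma$. Since $W\succeq(\underline\mu/\zeta)H$, we have $s^TW^{-1}s\le C\pi b$. Also $y^TW^{-1}y\le\hat a/\Gamma$. The triangle inequality yields

$$\sqrt{(1-\mu)h}\le C\sqrt\pi+\mu\sqrt{\tau/\Gamma}.$$

Hence $(1+h)/\tau\le C(1+\pi)$, and the first term of (2.1) is at most $C\Gamma\pi(1+\pi)$. The square root of the second term is at most

$$\frac{\sqrt\eta}{1-\mu}\big(C\sqrt\pi+\mu\sqrt{\tau/\Gamma}\big)\sqrt{1+\Gamma/\tau}\le C\sqrt{\Gamma\pi}+\sqrt\theta.$$

With $\theta_1=(1+\theta)/2$, it follows that

$$\frac{\det(I+A_{k+1}/\Gamma)}{\det(I+A_k/\Gamma)}\le\theta_1+C\Gamma\pi_k(1+\pi_k)\le\theta_1e^{C'\Gamma\pi_k}.$$

All these determinants are at least one, and the first is at most $e^\Psi$. Therefore $\sum_{j\le k}\pi_j\ge ck/\Gamma$ for $k\ge C\Psi$.

The rest is the usual argument for gradient descent. Summing (2.2) gives (a). Put $\Delta_j=f_j-f^\star$. In case (b), $\Delta_j\le R|g_j|$, so $1/\Delta_{j+1}-1/\Delta_j\ge\varepsilon_1\pi_j/R^2$. In case (c), $|g_j|^2\ge2\Delta_j/\kappa$, so $\Delta_{j+1}\le\Delta_j\exp(-2\varepsilon_1\pi_j/\kappa)$. □

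**Corollary 2.1.** *Let Assumption 2.1 hold and fix $\mu$ and $\eta$. Assumption 2.2 holds in the following cases, with all constants other than $\Gamma$ depending only on $\mu,\eta$:*

*(a) $\eta=0$, with $\Gamma=1$;*

*(b) $\eta\nu^2<1$ and $f$ is $(L/\kappa)$-strongly convex, with $\Gamma=2\kappa/(1-\eta\nu^2)$;*

*(c) $\eta\nu^2<1$ and $\mu$ is replaced by*

$$\mu_k=\mu\min\big(1,\sqrt{\tau_0/\tau_k}\big),\qquad\tau_0\ge1/L,\tag{2.3}$$

*with $\Gamma=2L\tau_0/(1-\eta\nu^2)$.*

**Proof.** Take $\underline\mu=\overline\mu=\mu$ and $\theta=(1+\eta\nu^2)/2$. In (b), use $L\tau_k\le\kappa$. In (c), use $\nu_k\le\nu$ and $\nu_k^2\tau_k\le\nu^2\tau_0$. □

Since a Lipschitz constant may be enlarged, (2.3) gives convergence for every $\tau_0>0$. For $\tau_0=1/L$ it gives the rates of gradient descent.

Theorem 2.1 also covers the three limited-memory methods of [10, Theorem 4.2]. In the notation used there, $q_2=\alpha\hat w+\beta v_2$ with $\alpha^2+\beta^2=1$. Thus $q_2q_2^T\preceq\hat w\hat w^T+v_2v_2^T$, which means $A_{k+1}\preceq A_+$. The degenerate cases of those updates are dominated by (1.3) with $\eta=0$.

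## 3 Construction of slow runs

From now on, $\mu\in(0,1)$ and $\eta>0$ are constant and $N\ge4$. We write $|z|_G^2=z^TGz$ and $P_z=I-zz^T/|z|^2$. The relation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

The construction keeps a very large eigenvalue in $A$, with eigenvector nearly orthogonal to $g$. A short step through a flat region creates a second eigenvalue of order $\delta^{-2}$. A step along its eigenvector multiplies the first eigenvalue by a large constant, but decreases $f$ by only $O(\delta^2)$.

### 3.1 Runs and their realization

A *run* is a sequence of states $(x,g,\zeta,A)$ generated by (1.1) and (1.3) from freely chosen $t>0$ and $y$, subject to $g_+=g+y$ and $s^Tg_+=0$. A function *realizes* the run if $\nabla f(x_k)=g_k$ and $f_k-f_{k+1}\ge\varepsilon_1b_k$. If this function is strictly convex, the steps are the exact line search steps and satisfy (1.2).

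With $V=I-\tilde sy^T/\tilde b$, update (1.3) becomes

$$A_+=V\Big(A+(\eta-1)\frac{Ayy^TA}{\bar a}\Big)V^T+\frac{\tilde s\tilde s^T}{\tilde b}.\tag{3.1}$$

Consequently,

$$\min(1,\eta)VAV^T\preceq A_+-\tilde s\tilde s^T/\tilde b\preceq\max(1,\eta)VAV^T.\tag{3.2}$$

The range of $V$ is orthogonal to $y$. If $u\in\operatorname{span}\{s,y\}$ is a unit vector orthogonal to $s$, then

$$Vs=-\nu P_ys,\qquad|Vu|=\cos\phi+\frac{\sin^2\phi}{(1-\mu)\cos\phi}\ge\frac{|s||y|}b,\tag{3.3}$$

where $\phi$ is the angle between $s$ and $y$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$.

**Lemma 3.1.** *Let the symmetric matrices $G,G'$ have eigenvalues in $[m,L]$, $m>0$. Let $G'\preceq MG$, $M\ge1$ and $\rho>0$. There is a $C^\infty$ function $\varphi$ with Hessian eigenvalues in $[m/2,CL]$ such that*

$$\varphi(x)=\tfrac12|x|_G^2\ \text{ for }|x|_G\ge\rho,\qquad\nabla\varphi(x)=G'x\ \text{ for }|x|_G\le c\rho/M,$$

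*and $|\varphi(x)-\frac12|x|_G^2|\le\rho^2$ everywhere. Here $c,C$ are absolute constants.*

**Proof.** By scaling, take $\rho=1$. Let $|\cdot|_0$ and $|\cdot|_1$ be the norms defined by $G-mI/2$ and $G'-mI/2$, so that $|x|_1^2\le2M|x|_0^2$. Choose smooth, convex, nondecreasing functions $\psi_0,\psi_1\ge0$ on $[0,\infty)$ as follows. The function $\psi_0$ is constant near zero and equals $t^2/2$ for $t\ge1/4$. The function $\psi_1$ equals $t^2/2$ for $t\le1$ and is affine for $t\ge2$. Put

$$\varphi(x)=\tfrac m4|x|^2+\psi_0(|x|_0)+\chi(|x|_0)\,\epsilon^2\psi_1(|x|_1/\epsilon).$$

The factor $\epsilon^2\psi_1(|x|_1/\epsilon)$ is convex, vanishes at zero, has Hessian at most $CG'$, and is $C\epsilon\sqrt M$-Lipschitz in $|\cdot|_0$. Thus the Hessian terms containing derivatives of $\chi$ lie between $\pm C\epsilon\sqrt M(G-mI/2)$. They occur only where $\psi_0(|x|_0)$ has Hessian $G-mI/2$.

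The choice $\epsilon=c/\sqrt M$ now gives the Hessian bounds and both identities. Finally, $0\le\varphi\le1/2$ for $|x|_G\le1$ by convexity. □

Suppose that a function has Hessian $G$ on the ball $|x-\bar x|_G\le\rho$. Adding $\varphi(x-\bar x)-\frac12|x-\bar x|_G^2$ to it will be called *patching at $\bar x$ from $G$ to $G'$ with radius $\rho$*. This preserves the gradient at $\bar x$.

### 3.2 Matrices with a dominant eigenvalue

We write $A=\Lambda uu^T+\bar A$, where $\Lambda=\|A\|$, $|u|=1$ and $\bar Au=0$.

**Lemma 3.2.** *Put $z=Vu$. Let $B\ge2$ bound $\|\bar A\|$, $|\tilde s|$, $|y|$, $1/\tilde b$, $1/|u^Ty|$, $1/|z|$, $\eta$ and $1/\eta$. There is an absolute constant $p_0$ such that, if $\Lambda\ge B^{p_0}$, the relations*

$$\Lambda_+/\Lambda\approx\eta|z|^2,\qquad u_+\approx\pm z/|z|,\qquad\bar A_+\approx P_z\big(V\bar AV^T+\tilde s\tilde s^T/\tilde b\big)P_z\tag{3.4}$$

*hold with errors at most $B^{p_0}/\Lambda$.*

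**Proof.** Call a quantity moderate if it is bounded by an absolute power of $B$, and small if its product with $\Lambda$ is moderate. With $w=\bar Ay/u^Ty$ and $\alpha=y^T\bar Ay/(u^Ty)^2$,

$$\frac{Ayy^TA}{\bar a}=\frac{(\Lambda u+w)(\Lambda u+w)^T}{\Lambda+\alpha}=(\Lambda-\alpha)uu^T+uw^T+wu^T+\text{small}.$$

By (3.1), $A_+=\eta\Lambda zz^T+E$, where $E$ is moderate and $P_zEP_z$ differs from the last expression in (3.4) by a small matrix. Hence $\Lambda_+-\eta\Lambda|z|^2$ is moderate, and $P_zu_+=P_zEu_+/\Lambda_+$ is small. The last relation follows from $\bar A_+=P_{u_+}A_+P_{u_+}$, because $\Lambda|P_{u_+}z|^2$ is small. □

### 3.3 A cycle of nine iterations

A state is *$(\delta,r)$-ready* if $1/2\le|g|\le2$, $\delta^8\le|u^Tg|\le\delta^6$ and

$$\zeta+\|\bar A\|\le\delta^{-3},\qquad\xi^T\bar A\xi\le r|\xi|^2\ \text{ for all }\xi\perp Q,\tag{3.5}$$

for some subspace $Q$ of dimension at most two. For such a state, put

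$$\|z\|_\delta=|z|+|g^Tz|/\delta,\qquad\Phi(g,y)=1+\mu g^Ty/|y|^2.$$

A *target* with constant $C_1\ge1$ is a pair $(s^*,y^*)$ satisfying

$$(g+y^*)^Ts^*=0,\qquad\|s^*\|_\delta+\|y^*\|_\delta\le C_1\delta,\qquad b^*=(s^*)^Ty^*\ge\delta^2/C_1.\tag{3.6}$$

It is *neutral* if $\Phi(g,y^*)\ge1/4$. It is *amplifying* if $\Phi(g,y^*)=0$ and $K^*=|s^*||y^*|/b^*\ge2$.

**Lemma 3.3.** *There are an absolute constant $p$ and a number $\lambda\in(0,1]$, depending only on $\mu,\eta$, with the following property. Fix $C_1$, then a sufficiently small $\omega>0$, and then any sufficiently small $\delta>0$, with thresholds independent of $N$. Let state 1 be $(\delta,r)$-ready with $1\le r\le2$ and $\Lambda_1\ge\delta^{-p}$. For every neutral or amplifying target, the run can be continued by nine steps so that:*

*(a) $\|x_9-x_1\|_\delta+\|g_9-g_1\|_\delta+\|s_9-s^*\|_\delta+\|y_9-y^*\|_\delta\le\omega\delta$.*

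*(b) State 10 satisfies $|u^Tg|=\delta^7$ and (3.5) with $r+\delta^{-p}/\Lambda_1$ in place of $r$. Moreover, $\Lambda_{10}\ge\lambda\Lambda_1$ for a neutral target and $\Lambda_{10}\ge\lambda(K^*)^2\Lambda_1$ for an amplifying one.*

*(c) Let $\delta^2I\preceq G\preceq I$ and $|z|_{G^{-1}}\le C_1\|z\|_\delta$ for all $z$. A quadratic with Hessian $G$ and gradient $g_1$ at $x_1$ can be modified within $|x-x_1|_G\le\omega\delta$ to a $C^\infty$ function realizing the first eight steps. This ball contains $x_1,\dots,x_9$. The values change by $O(\omega^2\delta^2)$, and the Hessian eigenvalues lie in $[c\delta^2,C]$, where $c,C>0$ do not depend on $\delta$, $N$ or the state.*

**Proof.** Constants in $O(\cdot)$ and $\asymp$ depend only on $\mu,\eta,C_1$. Those in $O_\omega(\cdot)$ may also depend on $\omega$. The norm $\|\cdot\|_\delta$ always refers to $g_1$, while $g$, $u$ and $e=d/|d|$ refer to the current state. The sign of $u$ is chosen as convenient.

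All nine steps will satisfy the assumptions of Lemma 3.2 with $B=\delta^{-17}$, and $\Lambda/\Lambda_1$ will stay above a positive constant. We use $\approx$ for errors bounded by $\delta^{-p'}/\Lambda_1$ with $p'$ absolute, and take $p=p'+20$. These errors are then at most $\delta^{20}$. We increase $r$ by such amounts without comment.

In the first eight steps we shall have $|u^Tg|\ge\delta^8$, so that $e\approx u$. Let $\hat y=y/|y|$ and let $\Pi$ be the orthogonal projector onto $\{e,y\}^\perp$. By (3.3), $z\approx-\nu P_ye$, so $P_z\approx\Pi+\hat y\hat y^T$. Since $V^T\Pi=\Pi$ and $V^Ty=0$, relations (3.4) become

$$\Lambda_+/\Lambda\approx\eta\nu^2|P_ye|^2,\qquad u_+\approx\frac{P_ye}{|P_ye|},\qquad\bar A_+\approx\Pi\bar A\Pi+(1-\mu)\tau\hat y\hat y^T.\tag{3.7}$$

*(i) Four pairs of steps.* Pair $j=1,\dots,4$ starts with $\vartheta=-e^Tg\in[\delta^8/2,2\delta^6]$. It uses the following data, chosen in (ii)–(iv):

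- a unit vector $w\perp e$ with $|w^Tg|\ge c\delta$;
- a number $\tau\ge1$ with $\tau(w^Tg)^2=O_\omega(1)$;
- a unit vector $u^{(j)}$ with $g^Tu^{(j)}=O(\delta)$ and $|e^Tu^{(j)}|=1/2+O(\omega^2)$.

Put $\epsilon=\omega^{2j}\delta/|w^Tg|=O(\omega^2)$. The first step of the pair is

$$y=\vartheta(e+w/\epsilon),\qquad s=\tau\vartheta(1+\epsilon^{-2})e.$$

It satisfies $s^Tg_+=0$, $b/\hat a=\tau$ and

$$|s|+|y|=O_\omega(\delta^4),\qquad|s|^2/b=O_\omega(\delta^{-2}).\tag{3.8}$$

By (3.7), $u_+\approx(e-\epsilon w)/\sqrt{1+\epsilon^2}$. Thus the new state has $\vartheta'=-e^Tg\asymp\omega^{2j}\delta$ and, after a choice of sign, $e^Tu^{(j)}=1/2+O(\omega^2)$.

In this state, let $n_1=P_eg/|P_eg|$ and let $n_0$ be the normalized component of $u^{(j)}$ orthogonal to $e$ and $g$. The second step is

$$y=\vartheta'(e-n/\sqrt3),\qquad s=\tfrac43\vartheta'e,\qquad n=n_0\cos\alpha+n_1\sin\alpha.$$

It satisfies $s^Tg_+=0$ and $b/\hat a=1$. By (3.7),

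$$u_+\approx\tfrac12(e+\sqrt3\,n),\qquad u_+^Tg_+\approx\tfrac12\big(\sqrt3\,|P_eg|\sin\alpha-\vartheta'\big).$$

The largest eigenvalue of $A_+$ is simple, so $u_+^Tg_+$ is continuous in $\alpha$. It is negative at $\alpha=0$ and exceeds $\vartheta'/2$ at $\alpha=4\vartheta'$. Choose $\alpha$ between these values so that it equals $\delta^7$ for $j\le3$, and exactly zero for $j=4$.

Then $u_+=u^{(j)}+O(\omega^2)$ and $\|e\|_\delta+\|n\|_\delta=O(1)$. The total increments $S_j$ of $x$ and $Y_j$ of $g$ over the pair satisfy

$$\|S_j\|_\delta+\|Y_j\|_\delta=O(\omega^{2j}\delta),\qquad S_j^TY_j\asymp(\omega^{2j}\delta)^2.\tag{3.9}$$

The pair multiplies $\Lambda$ by at least $\eta^2\nu^4/5$.

*(ii) Choice of $u^{(j)}$.* Put $w^*=s^*/|s^*|$. By (3.6), $-g_1^Tw^*\asymp\delta$. For an amplifying target, let $u^{(4)}$ be the normalized vector $P_{w^*}y^*$. For a neutral target, let it be a unit vector orthogonal to $g_1,s^*,y^*$. Put $u^{(3)}=(u^{(4)}+\sqrt3\,n^*)/2$, where $n^*$ is a unit vector orthogonal to $g_1,w^*,u^{(4)}$. Both $u^{(3)}$ and $u^{(4)}$ are orthogonal to $w^*$ and have product $O(\delta)$ with $g_1$.

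Take $u^{(1)}\perp g_1$ at the angle $60^\circ$ to the initial vector $e$. Any two lines in $g_1^\perp$ make the angle $60^\circ$ with a common third line, since $\dim g_1^\perp\ge3$. Applying this to $u^{(1)}$ and $P_{g_1}u^{(3)}$ gives $u^{(2)}$.

*(iii) The first three pairs remove $Q$.* Here we take $\tau=1$. We claim that pair $j\le3$ starts with a subspace $Q_j\perp e$ of dimension $4-j$ having two properties. It contains a unit vector whose product with $g$ is at least $3^{-j}$, and $\xi^T\bar A\xi\le r|\xi|^2$ whenever $\xi\perp Q_j,e$. For $j=1$, take $Q_1\supset P_e(Q+\operatorname{span}\{g\})$.

For $j\le2$, choose orthonormal $w,w'\in Q_j$ whose products with $g$ are at least $3^{-j}/\sqrt2$. For $j=3$, let $w$ span $Q_3$. Put $Q'=Q_j\cap w^\perp$.

By (3.7) and $1-\mu\le r$, the bound on $\bar A$ holds for all $\xi\perp Q'$ after the first step. After the second step, whose projector we denote by $\Pi'$, it holds for all $\xi\perp\Pi'Q'$. For $j\le2$, the new state has

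$$g^TP_e\Pi'w'\ge3^{-j}/\sqrt2-O(\delta)\ge3^{-j-1}.$$

Thus any $Q_{j+1}\perp e$ of dimension $3-j$ containing $P_e\Pi'Q'$ is suitable. For $j=3$ we have $Q'=\{0\}$, so $\|\bar A\|\le r$ after the third pair.

*(iv) The fourth pair creates a second large eigenvalue.* Take $w=P_ew^*/|P_ew^*|$ and $\tau=T=(\omega\delta)^{-2}$. Since $e^Tw^*=O(\omega^2)$, both $w$ and the vector $\hat y$ of the first step differ from $w^*$ by $O(\omega^2)$ in $\|\cdot\|_\delta$. In particular $|w^Tg|\asymp\delta$, as required in (i).

The vectors $e,n$ of the second step have product $O(\omega^2)$ with $w^*$. Hence $v=\Pi'\hat y$ satisfies $\|v-w^*\|_\delta=O(\omega^2)$. In state 9,

$$\zeta=\mu,\qquad u^Tg=0,\qquad\bar A=(1-\mu)Tvv^T+E,\qquad\|E\|\le r.$$

*(v) The ninth step.* Now $d=-(1-\mu)T(v^Tg)v+O(1)$ and $-Tv^Tg\asymp\omega^{-2}\delta^{-1}$. Therefore $\|e-w^*\|_\delta=O(\omega^2)$. Also $e\perp u$. Take

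$$s=|s^*|e,\qquad y=y^*-\big(e^T(g+y^*)\big)e+\beta h,\qquad|\beta|\le\omega^{3/2}\delta,$$

where $h=\delta P_eg$ for an amplifying target and $h=u$ for a neutral one. Then $s^Tg_+=0$. Since $e^T(g+y^*)=O(\omega^2\delta)$ and $\|h\|_\delta=O(1)$, assertion (a) follows from (3.9). For $z=Vu$ we have

$$z^Tg_+=z^Tg=(u^Ty)\,\Phi(g,y)/(1-\mu).\tag{3.10}$$

For an amplifying target, $u^Ty\asymp\delta$ and $|z|=O(1)$. Applying (3.3) to $s^*,y^*,u^{(4)}$ gives $|z|\ge K^*-O(\omega)\ge K^*/2$. Moreover,

$$\Phi(g,y)=\mu\beta\delta|P_eg|^2/|y|^2+O(\omega^2).$$

At the two ends of the range of $\beta$, this has opposite signs and size $\asymp\omega^{3/2}$. By (3.4), (3.10) and continuity, some $\beta$ gives $u_+^Tg_+=\delta^7$.

For a neutral target, $\Phi(g,y)\asymp1$ and $u^Ty=\beta+O(\omega^2\delta)$. Vary $\beta$ so that $u^Ty$ runs through $[\delta^8,\delta^6]$. Then $|z|=1+O(\delta^5)$, and again some $\beta$ gives $u_+^Tg_+=\delta^7$.

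The bounds on $\Lambda_{10}$ follow from (i) and (3.4). Also $\zeta_++\|\bar A_+\|=O(T)\le\delta^{-3}$. Take $Q=P_z\operatorname{span}\{\tilde s,v\}$. If $\xi\perp Q$, then $\xi'=P_z\xi$ is orthogonal to $\tilde s$ and $v$, so $\xi^T\bar A_+\xi\approx\xi'^TE\xi'$ for unit $\xi$. This proves (b).

*(vi) Interpolation.* Put

$$U(G;s,y)=G-\frac{Gss^TG}{s^TGs}+\frac{yy^T}{s^Ty}.$$

This matrix maps $s$ to $y$. The matrix $G^{-1}U$ has $N-2$ unit eigenvalues. The other two have sum $1+y^TG^{-1}y/s^Ty$ and product $s^Ty/s^TGs$.

By (3.9), $G_j=U(G;S_j,Y_j)$ satisfies $cG\preceq G_j\preceq CG$, with $c,C$ independent of $\omega$. By (3.8), $G_j'=U(I;s_{2j-1},y_{2j-1})$ has eigenvalues in $[c_\omega\delta^2,2]$, so $G_j'\preceq C\delta^{-2}G_j$.

Let $G_0=G$ and $\rho_j=\omega^{2j-1}\delta$. For $j=1,\dots,4$ in turn, patch at $x_{2j-1}$ from $G_{j-1}$ to $G_j$ with radius $\rho_j$, and then from $G_j$ to $G_j'$ with radius $\rho_{j+1}$.

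We have $|S_j|_{G_j}\asymp\omega\rho_j=\rho_{j+1}/\omega$. Hence the $G_j$-balls of radius $\rho_{j+1}$ about $x_{2j-1}$ and $x_{2j+1}$ are disjoint and lie where the first patch has Hessian $G_j$. The second patch has Hessian $G_j'$ on a ball of radius $c\delta^2\rho_{j+1}$, which contains $x_{2j}$ by (3.8). Thus all patches are defined and all gradients are correct.

An odd step decreases the function by exactly $b/2$. At both ends of step $2j$, the function differs by $O(\rho_{j+1}^2)=O(\omega^2b)$ from the quadratic with Hessian $G_j$ produced by the first patch. That quadratic decreases by $\frac12|s|_{G_j}^2=\frac12b(1+O_\omega(\delta))$. Since $\varepsilon_1<1/2$, the eight steps are realized. The remaining bounds in (c) follow from Lemma 3.1. □

### 3.4 Starting iterations

**Lemma 3.4.** *Let $\delta$ be sufficiently small, $\Lambda_0,R>0$, $mI\preceq G\preceq I$ with $m>0$, and $\bar x,\bar g\in\mathcal R^N$ with $1/2\le|\bar g|\le2$. There is a finite run from $\zeta_1=1$, $A_1=0$ that ends at $(\bar x,\bar g)$ in a $(\delta,1)$-ready state with $\Lambda\ge\Lambda_0$.*

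*It is realized by a $C^\infty$ function with Hessian eigenvalues in $[cm,C]$, where $c,C$ depend only on $\mu,\eta$. The Hessian equals $G$ on the ball $|x-\bar x|_G\le R$, which contains no earlier iterate. The last step decreases the function by at least $\varepsilon_1b+1$.*

**Proof.** We work in the span of the first three coordinate vectors $e_1,e_2,e_3$ and choose step lengths so that $\tau=1$. A *single block* is one step with $y=-g$. A *double block* is a step with $y=-g+K|g|h$, where $h\perp d$ is a unit vector, followed by a step with $y=-g$. The constant $K$ satisfies $\min(1,\eta)^3\nu^2K^2\ge2$.

Each block ends with zero gradient. We *reopen* it by adding $\epsilon n$ to its last $y$, where $n$ is a unit vector orthogonal to the steps of the block. The new gradient is $\epsilon n$. If $\bar a>0$ in the last update, then $\zeta$ and $A$ are continuous at $\epsilon=0$.

For each $i\ge1$ we construct a sequence of runs ending with a single block in which $\bar a>0$. Along this sequence, the last unit direction tends to $e_3$, and the final matrix tends to $\operatorname{diag}(D_i,1-\mu)$ with a $2\times2$ block $D_i\ne0$.

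Let $a_1,a_2$ be orthonormal eigenvectors of $D_i$, with $a_2$ belonging to $\|D_i\|$. Reopen the runs with $n\to-a_1$. Here and below, $\epsilon$ tends to zero relative to the preceding gradient, fast enough to preserve the limits. For $i=0$ we instead start with $A=0$ and $g=-a_1$.

Append a double block with $h\to a_2$. After division by $|g|$, its pairs tend to

$$s'=(1+K^2)a_1,\quad y'=a_1+Ka_2,\qquad s''=K^2a_1-Ka_2,\quad y''=-Ka_2.$$

Indeed, the first update is continuous at the limit because $\bar a>0$ there; for $i=0$ we take $h=a_2$ and no limit is needed. The next limiting direction lies in $\operatorname{span}\{a_1,a_2\}$ and is orthogonal to $y'$. The second update is also continuous, by (3.2) and $(\tilde s')^Ty''=\mu K^2\ne0$.

The limit matrix is block diagonal. Denote its $2\times2$ block by $D'$. By (3.3), $V'a_2$ is parallel to $s''$ and has length at least $\sqrt{1+K^2}$, so $|V''V'a_2|\ge\nu K$. Thus

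$$\|D'\|\ge\min(1,\eta)^2\nu^2K^2\|D_i\|,\qquad a_2^TD'a_2=1-\mu.$$

Reopen with $n\to-e_3$ and append a single block. For the reopened pair, $\tilde s^Tn=-\mu\tau y^Tn\ne0$ for all sufficiently small $\epsilon>0$. Hence $\bar a>0$ in the single block, by (3.2). In that block $V\to P_{e_3}$, so (3.2) gives a subsequence with limit $\operatorname{diag}(D_{i+1},1-\mu)$ and

$$\min(1,\eta)D'\preceq D_{i+1}\preceq\max(1,\eta)D'.$$

Therefore $\|D_i\|\to\infty$, while the smaller eigenvalue of $D_i$ is at most $\max(1,\eta)$.

Take $i$ large. Reopen once more, with $n$ tending to a unit vector of $\operatorname{span}\{a_1,a_2\}$ whose product with $a_2$ is $\delta^7$. Take a run far along the sequence, and multiply all points and gradients by $|\bar g|/\epsilon$, which does not change $\zeta$ or $A$. Since $\bar A$ has rank at most two, the final state is $(\delta,1)$-ready, with $\Lambda\ge\Lambda_0$. A rotation and a translation bring it to $(\bar x,\bar g)$.

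It remains to realize the run. In a reopened double block, $(s')^Ty''=(s'')^Ty'=0$ holds exactly. Each block therefore fits a quadratic with Hessian $\sum yy^T/b+\Pi$, where $\Pi$ projects onto the orthogonal complement of its steps. By the limits above, the eigenvalues of these Hessians lie in a positive interval depending only on $K$.

Start with the quadratic of the first block. At the end of each block, patch to the next Hessian, and at the last point patch to $G$. As radius, take a sufficiently small fixed multiple of the initial gradient norm of the finished block. This excludes earlier iterates and keeps each decrease above $(1/4+\varepsilon_1/2)b$. Since the ratios of the initial gradient norms of consecutive blocks tend to zero, each block and its final patch fit into the preceding region of constant Hessian. After the scaling, the last such region and the last $b$ are arbitrarily large. □

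## 4 Lower bounds

We split vectors as $x=(x^0,x')\in\mathcal R\times\mathcal R^{N-1}$. For $K\ge6$ and a unit vector $q\in\mathcal R^{N-2}$, put

$$G'=\operatorname{diag}(K^{-2},1,\dots,1),\qquad v(q)=(K,q).$$

Then $v=v(q)$ satisfies $v^TG'v=2$ and $|v||G'v|\ge K$. If $g^0\asymp1$ and $g'=O(\delta)$, then $\|z\|_\delta\asymp|z'|+|z^0|/\delta$. Below, $C_1$ and the constants in $O(\cdot)$ may depend on $\mu,\eta,K$, but not on $\omega$, $\delta$ or $N$.

### 4.1 Convex functions

**Theorem 4.1.** *Let $\mu\in(0,1)$ and $\eta>0$ be constant, and let $N\ge4$. There are a function $f\in C^2(\mathcal R^N)$ and points $x_1,x_\infty$ with the following properties. The level sets and the Hessian of $f$ are bounded, and the Hessian is positive definite except at $x_\infty$. Method (1.1), (1.3) with $\zeta_1=1$, $A_1=0$ and exact line searches satisfies (1.2) at every step, but*

$$x_k\to x_\infty,\qquad\nabla f(x_\infty)\ne0.$$

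**Proof.** Choose $K$ with $\lambda K^2\ge36\cdot4^p$, fix $v=v(q)$, and put $G=\operatorname{diag}(1,G')$. For small $\omega$ and large $n_0$, define

$$h_n=2^{-n},\qquad\ell_n=h_n^\omega,\qquad\delta_n=\ell_nh_n,\qquad n\ge n_0.$$

Use Lemma 3.4 with $\delta=\delta_{n_0}$, $\bar x=(0,h_{n_0}v)$, $\bar g=(1,\delta_{n_0}G'v)$ and large $\Lambda_0,R$. Denote its function by $f_0$.

*The run.* Cycle $n$ will start at a point $x_{(n)}$ with gradient $g_{(n)}$, where

$$|x_{(n)}'-h_nv|\le2\omega h_n,\qquad|g_{(n)}'-\delta_nG'v|\le4\omega\delta_n,\qquad|g_{(n)}^0-1|\le1/4.\tag{4.1}$$

During this cycle we multiply $x,\zeta,A$ by $\ell_n$ and leave gradients unchanged, which maps runs to runs. Choose

$$(s^*)'=\ell_n(h_{n+1}v-x_{(n)}'),\qquad(y^*)'=\delta_{n+1}G'v-g_{(n)}'.$$

The equation $|y^*|^2+\mu g^Ty^*=0$ has a root $(y^*)^0=O(\delta_n^2)$. The first equation of (3.6) then determines $(s^*)^0=O(\delta_n^2)$. This is an amplifying target with $K^*\ge K/3$, and we apply Lemma 3.3 with $\delta=\delta_n$.

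Part (a) gives the first two bounds of (4.1) for $n+1$. The third persists because $g^0$ changes by $O(\delta_n^2)$. Passing to the next scaling multiplies $\zeta$ and $A$ by $2^{-\omega}$. By the choice of $K$, the quantity $\delta_n^{-p}/\Lambda$ is at least halved in each cycle. If it starts below $1/2$, then $r\le2$ throughout. By (b), the next state is ready for $\delta_{n+1}$, so the run continues indefinitely.

In the original scaling, $x^0$ changes by $O(\delta_nh_n)$ in cycle $n$. Hence $x_{(n)}\to x_\infty$ and $g_{(n)}\to g_\infty\ne0$, with

$$x_{(n)}-x_\infty=h_n\big((0,v)+O(\omega)\big),\qquad g_{(n)}-g_\infty=\delta_n\big(G(0,v)+O(\omega)\big).\tag{4.2}$$

*The function.* Put $\ell(t)=t^{\omega\chi(t)}$ and

$$F(x)=g_\infty^Tz+\tfrac12\ell(|z|_G)|z|_G^2,\qquad z=x-x_\infty.$$

Differentiation gives $\nabla F=g_\infty+(1+O(\omega))\ell Gz$, and $\nabla^2F$ lies between $(1\pm C\omega)\ell G$.

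By (4.2), the balls $|x-x_{(n)}|_G\le h_n/4$ are disjoint. Let $F_n$ be the quadratic with value $F(x_{(n)})$ and gradient $g_{(n)}$ at $x_{(n)}$, and with Hessian $\ell_nG$. On the $n$-th ball, the derivatives of $F_n-F$ of order $i\le2$ are $O(\omega\ell_nh_n^{2-i})$. Add to $F$ the corrections

$$\chi\big(2|x-x_{(n)}|_G/h_n\big)(F_n-F).\tag{4.3}$$

The Hessian on this ball stays between $\ell_nG/2$ and $2\ell_nG$, and the function equals $F_n$ on the ball of radius $h_n/8$. There we insert the modification of Lemma 3.3(c), scaled back. It has radius $\omega h_n$ and leaves the Hessian positive definite and $O(\ell_n)$.

The resulting function $\tilde f$ is smooth away from $x_\infty$. The derivatives of $\tilde f-g_\infty^Tz$ of order $i\le2$ are $O(|z|^{2+\omega-i})$ near $z=0$. Thus $\tilde f\in C^2$ and $\nabla\tilde f(x_\infty)=g_\infty$.

We check the decrease in the ninth step of each cycle, where $b\asymp\delta_nh_n$. At both ends, $\tilde f-F=O(\omega b)$. Also $s^T\nabla F(x_+)=s^T(\nabla F(x_+)-g_+)=O(\omega b)$ and $\ell_n|s|_G^2=b(1+O(\omega))$. Taylor's formula at $x_+$ gives

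$$\tilde f(x)-\tilde f(x_+)=\big(\tfrac12+O(\omega)\big)b\ge\varepsilon_1b.\tag{4.4}$$

Finally, add a constant so that $\tilde f(\bar x)=f_0(\bar x)$. For $1\le|x-\bar x|_G\le R$ both functions have Hessian $G$. There $\tilde f-f_0$ is an affine function $l$, with coefficients bounded independently of $R$. Put

$$f=\tilde f-\big(1-\chi(|x-\bar x|_G/R)\big)\,l$$

for $|x-\bar x|_G\le R$, and $f=f_0$ elsewhere. The last term changes the Hessian by $O(1/R)$, and only where it equals $G$. For large $R$, the function $f$ realizes the whole run and has the stated properties. □

### 4.2 Strongly convex functions

**Theorem 4.2.** *Let $\mu\in(0,1)$ and $\eta>0$ be constant. There are $C$ and $\kappa_0$, depending only on $\mu,\eta,\varepsilon_1$, such that the following holds for $\kappa\ge\kappa_0$ and $N\ge2+\log_2\kappa$. For some $f\in\mathcal F_\kappa$ and $x_1\in\mathcal R^N$, method (1.1), (1.3) with $\zeta_1=1$, $A_1=0$ and exact line searches satisfies (1.2) at every step, and*

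$$f_k-f^\star\ge c_f(1-C/\kappa^2)^k,\qquad k\ge1,$$

*where $c_f>0$ does not depend on $k$. Every finite part of this run is also generated by a $C^\infty$ function in $\mathcal F_\kappa$.*

**Proof.** Choose $K\ge6$ with $\lambda^2K^2\ge18$, then a small $\omega$, and then a small $\delta$ with $\delta^{-2}\le\kappa$. Put $G=\operatorname{diag}(\delta^2,G')$ and $F(x)=\frac12|x|_G^2$.

Let $q_0,\dots,q_{J-1}$ be a maximal $1/4$-separated set of unit vectors in $\mathcal R^{N-2}$. The balls of radius $1/2$ about them cover the shell $3/4\le|q|\le5/4$. Comparing volumes gives

$$J\ge(5/2)^{N-2}-(3/2)^{N-2}\ge2^{N-2}\ge\delta^{-2}.$$

Continue $q_i$ periodically, and put $v_{2i}=v(q_i)$, $v_{2i+1}=(1-\mu)v(q_i)$. Distinct vectors $v_n$ have $G'$-distance at least $\min(\mu,(1-\mu)/4)$. Use Lemma 3.4 with $\bar x=(\delta^{-2},\delta v_0)$, $\bar g=G\bar x$, $R=10/\delta$ and large $\Lambda_0$. On its ball, the starting function equals $F$ up to a constant.

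*The run.* At the start of cycle $n\ge0$, put $\gamma_n=\delta^2x^0$ and divide points and gradients by $\gamma_n$. In this scaling we maintain

$$x'=\delta(v_n+O(\omega)),\qquad g'=\delta(G'v_n+O(\omega)),\qquad g^0=1+O(\omega\delta^2).\tag{4.5}$$

Choose

$$\begin{aligned}(s^*)'&=-\mu x',&y^*&=(0,-\mu g')&&\text{for even }n,\\(s^*)'&=\delta v_{n+1}-x',&y^*&=(1,\delta G'v_{n+1})-g&&\text{for odd }n.\end{aligned}$$

The first equation of (3.6) determines

$$(s^*)^0=-\delta^2\big((v_{n+1}-v_n)^TG'v_{n+1}+O(\omega)\big).\tag{4.6}$$

For even $n$ the target is amplifying, with $K^*\ge K/3$. For odd $n$ we have $|g+y^*|\ge|g|$, so $\Phi(g,y^*)\ge1-\mu/2$ and the target is neutral.

Apply Lemma 3.3. Part (a) gives $\gamma_{n+1}/\gamma_n=1+O(\delta^4)$ and preserves (4.5). The constants in (4.5) do not grow, because every odd cycle aims at exact values. Each even cycle together with the following odd one at least doubles $\Lambda$. Thus, for large $\Lambda_0$, every cycle starts in a ready state with $r\le2$ and $\Lambda\ge\delta^{-p}$.

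Since $|v_{n+2}|_{G'}=|v_n|_{G'}$, two consecutive expressions (4.6) have the sum

$$-\tfrac12\delta^2\big(|v_{n+1}-v_n|_{G'}^2+|v_{n+2}-v_{n+1}|_{G'}^2+O(\omega)\big).$$

The actual increments of $x^0$ differ from (4.6) by $O(\omega\delta^2)$. Therefore

$$1-C\delta^4\le\gamma_{n+2}/\gamma_n\le1-c\delta^4.\tag{4.7}$$

*The function.* In the original scaling, the starting points of the cycles satisfy

$$|x_{(n)}-x_{(m)}|_G\ge c\delta\gamma_n,\qquad m>n,\tag{4.8}$$

with $c$ independent of $\omega$. Indeed, the coordinate $x^0$ contributes $|\gamma_n-\gamma_m|/\delta$, which suffices if $|\gamma_n-\gamma_m|\ge c'\delta^2\gamma_n$. Otherwise, for small $c'$, relation (4.7) and $J\ge\delta^{-2}$ imply $m-n<2J$. Then $v_m\ne v_n$, and (4.5) gives (4.8).

Hence the $G$-balls of radius $c\delta\gamma_n/3$ about $x_{(n)}$ are disjoint. They lie in the ball of Lemma 3.4 and accumulate only at the origin. By (4.5),

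$$|g_{(n)}-Gx_{(n)}|_{G^{-1}}=O(\omega\delta\gamma_n).$$

As in (4.3), add the function $(g_{(n)}-Gx_{(n)})^T(x-x_{(n)})$, cut off within the $n$-th ball. The resulting change of the Hessian lies between $\pm C\omega G$. Then insert the scaled modification of Lemma 3.3(c). The argument for (4.4) applies with $\ell_n=1$ and $b\asymp\delta^2\gamma_n^2$. The value at $\bar x$ changes by less than one, so the starting steps remain realized.

The function $f$ so obtained is $C^1$, with $\nabla f(0)=0$. Away from the origin it is smooth, with Hessian eigenvalues in $[c\delta^2,C]$. Thus $f\in\mathcal F_{C_2/\delta^2}$ for a constant $C_2\ge1$, and we take $\delta^2=C_2/\kappa$.

During cycle $n$ we have $f_k-f^\star\asymp\gamma_n^2/\delta^2$, so (4.7) gives the lower bound. Keeping only finitely many modifications proves the last assertion. □

### 4.3 Comparison of the members of the family

**Corollary 4.1.** *Consider method (1.1)–(1.3) with constant $\mu\in(0,1)$, $\eta\ge0$ and $\zeta_1=1$, $A_1=0$.*

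*(a) Let $N\ge4$. The relation $\liminf|g_k|=0$ holds for all functions satisfying Assumption 2.1, all starting points and all stepsizes satisfying (1.2) if and only if $\eta=0$.*

*(b) Let $0<\eta\nu^2<1$. The supremum of $\limsup_k(f_k-f^\star)^{1/k}$ over all dimensions, all $f\in\mathcal F_\kappa$, all starting points and all such stepsizes is $1-\Theta(\kappa^{-2})$ as $\kappa\to\infty$. For $\eta=0$ it is at most $1-c/\kappa$.*

**Proof.** Combine Theorem 2.1 and Corollary 2.1 with Theorems 4.1 and 4.2. □

The lower bounds concern the full-memory update with constant parameters. They do not cover the adaptive shift (3.10) of [10]. The Hessians in the infinite examples are not Lipschitz continuous, and the dimension in Theorem 4.2 grows like $\log\kappa$. We do not know whether the exponent two is attained in a fixed dimension.
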